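\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dp}{D_{\mathrm{pairs}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{A short proof that halfspaces are testably learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces can be learned agnostically when the examples are Gaussian.
Rubinfeld and Vasilyan showed that the learner can be paired with a tester that
accepts Gaussian data and accepts only data on which the learner succeeds. Their
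pair runs in time $n^{\tilde O(1/\epsilon^4)}$. We give a short, self-contained
proof of this theorem, with run-time $n^{O(1/\epsilon^2)}$.

The key step is that \emph{any} polynomial $q$ with $q(\theta)=1$ bounds the error
of some approximation to $\sign(t-\theta)$: there is a polynomial $p$ of no larger
degree with $|\sign(t-\theta)-p(t)|\le 2|q(t)|$ for all real $t$. This follows by
induction on the linear factors of $q$. The Hermite recurrence then supplies a $q$
with small Gaussian mean. The proof uses no smoothing, tail estimates,
coefficient bounds, duality or truncation.

The same key step also gives run-time $n^{O(1/\epsilon^2)}$ under the uniform
distribution on $\{\pm1\}^n$, without the critical index.
\end{abstract}

\section{Introduction.}

\subsection{Motivation.}

Suppose we want to predict arbitrary labels almost as well as the best halfspace
does. Polynomial regression achieves this when the examples are Gaussian
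\cite{KKMS08}, but no finite sample can confirm that they are. Can we at least
confirm that the examples are good enough for the learner?

Rubinfeld and Vasilyan \cite{RV23} formalized this question through
\textbf{tester-learner pairs}, which must have two properties.
\begin{itemize}
\item \textbf{Composability:} on any distribution that the tester is reasonably
likely to accept, the learner is likely to come within $\epsilon$ of the best
halfspace.
\item \textbf{Completeness:} the tester is likely to accept Gaussian examples.
\end{itemize}
Their main theorem \cite[Theorem 5]{RV23} gives such a pair, with a tester that
ignores the labels and with run-time $n^{\tilde O(1/\epsilon^4)}$. Gollakota,
Klivans and Kothari \cite{GKK23} lowered this to $n^{\tilde O(1/\epsilon^2)}$.
Both proofs rely on a substantial amount of analysis. We show that two short
algebraic lemmas are enough.

\subsection{Our techniques.}

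Table~\ref{tab:routes} compares the known routes to the theorem with ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.7cm}p{10.3cm}}
\toprule
Route & What the approximation step needs\\
\midrule
\cite{RV23} & Chebyshev expansions on a window, coefficient and tail bounds
outside it, anti-concentration from moments, truncation of the data.\\
\midrule
\cite{GKK23} & Duality for a semi-infinite linear program, and estimates that
turn closeness of moments into closeness in a probability metric.\\
\midrule
The reduction of \cite{GKK23}, with polynomials from
\cite{DGJSV10,DKN10,KSV26,DIKL26} & A smoothed step function, a Jackson, Taylor
or Chebyshev approximant, and a balance between its growth and the Gaussian
tail.\\
\midrule
This paper & An induction on linear factors, and the identity
$(h_j^2+h_{j+1}^2)'=2t\,h_j^2$ for Hermite polynomials.\\
\bottomrule
\end{tabular}
\caption{Routes to a tester-learner pair for Gaussian halfspaces.}
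\label{tab:routes}
\end{table}

\paragraph{Choosing the error bound first.}
Regression succeeds on a sample if every halfspace is close in $L^1$, on that
sample, to a low-degree polynomial. The explicit constructions in
Table~\ref{tab:routes} build an approximation to the sign function and then
bound its error. We go in the opposite order.
Lemma~\ref{lem:envelope} says that any polynomial equal to $1$ at the threshold
is, up to a factor of $2$, the error bound of some approximation. This bound holds
on the whole line, so large inputs need no separate treatment.

We use a square $g^2$ as the error bound. Minimizing its Gaussian mean subject to
$g(\theta)=1$ is a least-squares problem with an explicit solution. One
differentiation shows that the worst threshold is $\theta=0$, where the minimum is
easy to bound (Lemma~\ref{lem:peak}).

\paragraph{Testing only what is used.}
It now suffices to know that no low-degree square has a sample mean above twice
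its Gaussian mean. This is a single eigenvalue condition. We apply it to the
sample itself, so the unknown distribution need not even have finite moments.

The Gaussian proof takes three textbook facts as given: the basic identities for
Hermite polynomials, the VC bound, and the efficiency of linear programming.

\paragraph{The Boolean cube.}
Section~\ref{sec:cube} is not needed for the main theorem. There we reuse
Lemma~\ref{lem:envelope} to prove the corresponding theorem of \cite{RV23} for
$\{\pm1\}^n$, again with exponent $O(1/\epsilon^2)$.

\subsection{Related work.}

\paragraph{Testable learning.}
Our learner is the $L^1$ regression algorithm of \cite{KKMS08}, and the rounding
argument in Section~\ref{sec:finish} is theirs. That pointwise (``sandwiching'')
polynomial bounds yield tester-learner pairs is due to \cite{GKK23}, who also
argue directly on the sample. Spectral conditions on squares of low-degree
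polynomials appear in \cite{GSSV24,GKSV25}. The degree $O(1/\epsilon^2)$ was
already known for fooling Gaussian halfspaces \cite{DKN10}. Our contribution in
the Gaussian case is therefore the proof, not the exponent.

\paragraph{The classical moment problem.}
The closest ancestor of our argument is the Chebyshev--Markov--Stieltjes
inequality \cite[\S3.41]{Sze75}. Its proof traps a step function between two
polynomials that differ by the square of a kernel polynomial. It does so by
locating the zeros of the kernel, interpolating at them, and counting sign changes
with Rolle's theorem. Related pointwise bounds for entire functions with real
zeros come from Laplace transforms \cite{HV96,Lit05}.

Lemma~\ref{lem:envelope} is a bound of this kind. It gives up the sharp constant,
and in return needs no information about the zeros and has a much shorter proof.
Its recursion is the Aitken--Neville rule from interpolation. We do not know of an
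earlier use of that rule for this inequality. Lemma~\ref{lem:peak} is a classical
estimate for the Gaussian Christoffel function, and we prove it by Sonin's
monotonicity argument \cite[\S7.31]{Sze75}.

The classical theory has been applied to majority under bounded independence
\cite{BGP12} and to learning with malicious noise \cite{Li26}. Hung \cite{Hun26}
combines it with multiplicative control of squares in order to study unitary
designs.

\section{Preliminaries.}

\subsection{Standard definitions.}

A \emph{halfspace} is a function $f(x)=\sign(v\cdot x-\theta)$ on $\R^n$, where
$\sign(0)=1$. We write $\gamma$ for $\mathcal N(0,I_n)$ and $Z$ for a standard
Gaussian on $\R$. Labeled examples $(x,y)$ are drawn i.i.d.\ from an unknown
distribution $\Dp$ on $\R^n\times\{\pm1\}$, and $\err(f)=\Pr_{\Dp}[f(x)\ne y]$. We
identify a sample $S$ with its empirical distribution, and write $\E_S$ and
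$\err_S$ accordingly.

\begin{fact}[VC bound; see {\cite[Theorems 6.8 and 9.2]{SB14}}]\label{fact:vc}
There is an absolute constant $C_0$ with the following property. Let $V$ be a
finite-dimensional space of real polynomials, let $\epsilon\in(0,1)$, and let $S$
consist of at least $C_0\dim(V)/\epsilon^2$ i.i.d.\ draws from any $\Dp$. With
probability at least $0.999$, every $P\in V$ satisfies
$|\err_S(\sign P)-\err(\sign P)|\le\epsilon/4$.
\end{fact}

The polynomials of degree at most $d$ on $\R^n$ form a space of dimension at most
$(n+1)^d$. As usual for regression algorithms, our run-times suppress the
polynomial dependence on the bit length of the examples.

\subsection{Tester-learner pairs and domination.}

\begin{defn}[\cite{RV23}]\label{def:pair}
Algorithms $(\A,\T)$ form an \emph{$\epsilon$-tester-learner pair} for halfspaces
under a distribution $D$ if the following hold for every $\Dp$.
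\begin{enumerate}
\item \emph{(Composability)} If $\T$ accepts with probability at least $1/4$, then
with probability at least $0.9$ the learner $\A$ outputs $\hat f$ such that
$\err(\hat f)\le\err(f)+\epsilon$ for every halfspace $f$.
\item \emph{(Completeness)} If $x$ has marginal $D$, then $\T$ accepts with
probability at least $3/4$.
\end{enumerate}
\end{defn}

Together, these conditions make $\A$ an agnostic $(\epsilon,0.1)$-learner under
$D$. The property that our tester checks is the following.

\begin{defn}
A distribution $\mu$ is \emph{$k$-dominated} by $D$ if
$\E_\mu[G^2]\le2\,\E_D[G^2]$ for every real polynomial $G$ of degree at most $k$.
\end{defn}

\section{A tester-learner pair for Gaussian halfspaces.}\label{sec:pair}

\noindent\textbf{The pair:}
\begin{itemize}
\item Set $k=\lceil144/\epsilon^2\rceil$ and $N=C(4n+4)^{2k}$, where
$C=\max(4,\lceil C_0\rceil)$. Let $\{H_\alpha\}_{|\alpha|\le k}$ be the Hermite
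basis for the polynomials of degree at most $k$, which is orthonormal under
$\gamma$ (see Section~\ref{sec:hermite}).
\item \textbf{Learning algorithm $\A$.}
\begin{enumerate}
\item Draw ten independent samples $S_1,\dots,S_{10}$, each of size $N$.
\item For each $j$, use linear programming to find a polynomial $P_j$ of degree at
most $2k$ that minimizes $\E_{S_j}|y-P_j(x)|$. Let $f_j=\sign(P_j-\tau_j)$, where
$\tau_j\in[-1,1]$ minimizes $\err_{S_j}(f_j)$.
\item Output the $f_j$ for which $\err_{S_j}(f_j)$ is smallest.
\end{enumerate}
\item \textbf{Testing algorithm $\T$.}
\begin{enumerate}
\item Draw a sample $S$ of size $N$ and form the matrix
$M_{\alpha\beta}=\E_S[H_\alpha H_\beta]$.
\item Accept if and only if $2I-M$ is positive semidefinite.
\end{enumerate}
\end{itemize}
For $G=\sum_\alpha c_\alpha H_\alpha$ we have $\E_S[G^2]=c^\top Mc$ and
$\E_\gamma[G^2]=c^\top c$. So $\T$ accepts exactly when $S$ is $k$-dominated by
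$\gamma$.

\begin{thm}[\textbf{Main theorem}]\label{thm:main}
For all $n\ge2$ and $\epsilon\in(0,1)$, the algorithms $(\A,\T)$ form an
$\epsilon$-tester-learner pair for halfspaces under $\mathcal N(0,I_n)$. Both use
$n^{O(1/\epsilon^2)}$ samples and time, and $\T$ ignores the labels.
\end{thm}

The theorem follows from two lemmas about real polynomials in one variable.

\begin{lem}[\textbf{Envelope lemma}]\label{lem:envelope}
Let $q$ be a polynomial with $q(\theta)\ge1$. There is a polynomial $p$ with
$\deg p\le\deg q$ such that
\[
|\sign(t-\theta)-p(t)|\le2|q(t)|\qquad\text{for all }t\in\R.
\]
\end{lem}

\begin{lem}[\textbf{Peak lemma}]\label{lem:peak}
For every integer $k\ge1$ and every $\theta\in\R$, there is a polynomial $g$ of
degree at most $k$ with $g(\theta)=1$ and $\E[g(Z)^2]\le3/\sqrt k$.
\end{lem}

\section{Technical preliminaries: Hermite polynomials.}\label{sec:hermite}

Let $Y$ be a standard Gaussian independent of $Z$, and let $\mathrm i=\sqrt{-1}$.
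The normalized Hermite polynomials are
\begin{equation}\label{eq:def}
h_j(t)=\frac{\E_Y[(t+\mathrm iY)^j]}{\sqrt{j!}}.
\end{equation}
They are orthonormal under $\mathcal N(0,1)$ and satisfy
\begin{equation}\label{eq:rec}
h_{j+1}'=\sqrt{j+1}\,h_j,\qquad \sqrt{j+1}\,h_{j+1}=t\,h_j-h_j'
\end{equation}
(see \cite[\S5.5]{Sze75}, up to scaling). The products
$H_\alpha(x)=\prod_jh_{\alpha_j}(x_j)$ with $|\alpha|=\sum_j\alpha_j\le k$ form the
basis used by $\T$.

\section{Proving the two lemmas.}

\subsection{Proof of the envelope lemma (Lemma~\ref{lem:envelope}).}

Translate so that $\theta=0$, and factor $q(t)=q(0)\prod_{j=1}^d(1-a_jt)$ with
$a_j\in\mathbb C$. For real $t$, dropping the factor $q(0)$ and replacing each
$a_j$ by its real part cannot increase $|q(t)|$. So we may assume that
\[
q=\ell_1\cdots\ell_d,\qquad \ell_j(t)=1-a_jt,\qquad a_j\in\R.
\]
We construct $p$ of degree at most $d$ by induction on $d$.

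Suppose that all $a_j\ge0$, which includes the case $d=0$. Take $p=1$. The error
is zero for $t>0$, and is at most $2\le2q(t)$ for $t\le0$. Symmetrically, if all
$a_j\le0$, take $p=-1$.

Otherwise, say $a_1>0>a_2$. Choose $\lambda_1,\lambda_2>0$ with
$\lambda_1+\lambda_2=1$ and $\lambda_1a_1+\lambda_2a_2=0$, so that
$\lambda_1\ell_1+\lambda_2\ell_2=1$. Let $p_1$ and $p_2$ be the polynomials that
induction gives for $q/\ell_1$ and $q/\ell_2$, and put
$p=\lambda_1\ell_1p_1+\lambda_2\ell_2p_2$. Then $\deg p\le d$, and at every real
point
\[
|{\sign}-p|
=\bigl|\lambda_1\ell_1({\sign}-p_1)+\lambda_2\ell_2({\sign}-p_2)\bigr|
\le2\lambda_1|q|+2\lambda_2|q|=2|q|.
\]
This proves the lemma.\qed

\subsection{Proof of the peak lemma (Lemma~\ref{lem:peak}).}

Let $m=\lceil k/2\rceil$, so that $2m-1\le k$, and set
\[
K(t)=\sum_{j<2m}h_j(t)^2,\qquad
g(t)=\frac1{K(\theta)}\sum_{j<2m}h_j(\theta)h_j(t).
\]
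Then $g(\theta)=1$, and $\E[g(Z)^2]=1/K(\theta)$ by orthonormality. By
\eqref{eq:rec},
\[
(h_j^2+h_{j+1}^2)'=2h_j\bigl(h_j'+\sqrt{j+1}\,h_{j+1}\bigr)=2t\,h_j^2.
\]
Summing over even $j<2m$ shows that $K'(t)$ has the sign of $t$. Hence
$K(\theta)\ge K(0)$.

We have $h_0(0)=1$, and for $s\ge1$ formula \eqref{eq:def} gives
\[
h_{2s}(0)^2=\frac{((2s-1)!!)^2}{(2s)!}=\prod_{r=1}^s\Bigl(1-\frac1{2r}\Bigr)
\ge\frac12\prod_{r=2}^s\sqrt{1-\frac1r}=\frac1{2\sqrt s}.
\]
So $K(0)$ contains $m$ terms that are each at least $1/(2\sqrt m)$. Therefore
$\E[g(Z)^2]\le2/\sqrt m\le3/\sqrt k$.\qed

\section{Deducing the main theorem from the two lemmas.}

\subsection{Domination makes halfspaces approximable.}

\begin{prop}\label{prop:approx}
If $\mu$ is $k$-dominated by $\gamma$, then for every halfspace $f$ there is a
polynomial $P$ of degree at most $2k$ with $\E_\mu|f-P|\le12/\sqrt k$.
\end{prop}

\begin{proof}
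A constant $f$ is already a polynomial, so let $f(x)=\sign(v\cdot x-\theta)$ with
$\|v\|_2=1$. Take $g$ from Lemma~\ref{lem:peak}, take $p$ from
Lemma~\ref{lem:envelope} with $q=g^2$, and let $P(x)=p(v\cdot x)$. Under $\gamma$,
the variable $v\cdot x$ is distributed as $Z$. Hence
\[
\E_\mu|f-P|\le2\,\E_\mu[g(v\cdot x)^2]\le4\,\E[g(Z)^2]\le12/\sqrt k.\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}.}\label{sec:finish}

Both algorithms run in time polynomial in $N=n^{O(1/\epsilon^2)}$, and $\T$ never
reads a label. It remains to check Definition~\ref{def:pair}.

\paragraph{Completeness.}
The variable $Z^2+Y^2$ is exponential with mean $2$. So \eqref{eq:def} and
Jensen's inequality give
\[
\E[h_j(Z)^4]\le\frac{\E[(Z^2+Y^2)^{2j}]}{(j!)^2}=4^j\binom{2j}{j}\le16^j,
\]
and thus $\E_\gamma[H_\alpha^4]\le16^k$. For Gaussian examples, $\E M=I$. By
Cauchy--Schwarz, each entry of $M$ has variance at most $16^k/N$. Summing over the
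entries,
\[
\E\|M-I\|_F^2\le(n+1)^{2k}\,16^k/N\le1/4.
\]
If $\T$ rejects, then $M$ has an eigenvalue above $2$, so $\|M-I\|_F>1$. By
Markov's inequality, this has probability at most $1/4$.

\paragraph{Composability.}
Suppose that $\T$ accepts with probability at least $1/4$. Each $S_j$ has the same
distribution as the tester's sample. So, except with probability at most
$(3/4)^{10}<0.06$, some $S_i$ is $k$-dominated by $\gamma$. Also,
$16^k\ge1/\epsilon^2$, so Fact~\ref{fact:vc} applies to the polynomials of degree
at most $2k$. Its conclusion holds for all ten samples except with probability at
most $0.01$. Both good events therefore occur with probability above $0.9$, and we
assume that they do.

Let $f$ be any halfspace. Proposition~\ref{prop:approx} gives $P$ of degree at
most $2k$ with $\E_{S_i}|f-P|\le\epsilon$. A threshold $\tau\in[-1,1]$ can make
$\sign(P_i(x)-\tau)$ differ from $y$ only if it lies between $y$ and $P_i(x)$. For
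a uniformly random $\tau$, this has probability at most $|y-P_i(x)|/2$. The
optimality of $\tau_i$, and then of $P_i$, gives
\[
\err_{S_i}(f_i)\le\tfrac12\E_{S_i}|y-P_i|\le\tfrac12\E_{S_i}|y-P|
\le\tfrac12\E_{S_i}|y-f|+\tfrac\epsilon2=\err_{S_i}(f)+\tfrac\epsilon2.
\]
If $\A$ outputs $f_j$, then
\[
\err(f_j)\le\err_{S_j}(f_j)+\tfrac\epsilon4\le\err_{S_i}(f_i)+\tfrac\epsilon4
\le\err_{S_i}(f)+\tfrac{3\epsilon}4\le\err(f)+\epsilon.
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{rem}
Proposition~\ref{prop:approx} also applies to the moment-matching tester of
\cite{RV23}. By \eqref{eq:def}, the absolute values of the coefficients of $h_j$
sum to at most $2^j$. Suppose the moments of $\mu$ of degree at most $2k$ are
within $(4n+4)^{-k}$ of those of $\gamma$. Then the matrix
$(\E_\mu[H_\alpha H_\beta])$ is within $(n+1)^{-k}$ of $I$ in every entry, so $\mu$
is $k$-dominated by $\gamma$. For small $\epsilon$, their tester certifies a
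stronger moment condition on the truncated distribution. So the proposition can
replace both of their main lemmas in the analysis of their own algorithms.
\end{rem}

\section{A tester-learner pair for halfspaces on the Boolean cube.}\label{sec:cube}

Now the examples lie in $\{\pm1\}^n$, and $U$ denotes the uniform distribution.

\subsection{The pair.}

Use the algorithms of Section~\ref{sec:pair} with two changes. Replace the
$H_\alpha$ by the parities of at most $k$ variables. Take $k=12m$, where
$m=\lceil C_1/\epsilon^2\rceil$ for a large absolute constant $C_1$. The tester
now accepts exactly when its sample is $k$-dominated by $U$.

\begin{thm}\label{thm:cube}
For all $n\ge2$ and $\epsilon\in(0,1)$, these algorithms form an
$\epsilon$-tester-learner pair for halfspaces under $U$. Both use
$n^{O(1/\epsilon^2)}$ samples and time, and the tester ignores the labels.
\end{thm}

\begin{prop}\label{prop:cube}
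For every halfspace $f$ and integer $m\ge1$, there are polynomials $P,Q$ of degree
at most $23m$ such that $|f-P|\le2Q$ on $\{\pm1\}^n$ and $\E_U[Q]=O(1/\sqrt m)$.
Moreover, on $\{\pm1\}^n$ the polynomial $Q$ is a sum of squares of polynomials of
degree at most $12m$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
If $\mu$ is $k$-dominated by $U$, then
$\E_\mu|f-P|\le2\E_\mu[Q]\le4\E_U[Q]\le\epsilon$. This replaces
Proposition~\ref{prop:approx}. The parities are orthonormal under $U$ and have
fourth moment $1$, so the rest of Section~\ref{sec:finish} is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cube}.}

We use two classical bounds. For $x\sim U$, a sum $\sum_iw_ix_i$ lies in any given
interval of length $1$ with probability $O(1/\sqrt m)$ in each of these cases:
\begin{enumerate}
\item[(a)] there are $m$ weights, and all satisfy $|w_i|\ge1$
(Littlewood--Offord--Erd\H os \cite{Erd45});
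\item[(b)] all weights satisfy $|w_i|\le1$, and $\sum_iw_i^2=m$
(Berry--Esseen \cite[\S XVI.5]{Fel71}).
\end{enumerate}
The idea of conditioning on the heaviest coordinates is used in \cite{DGJSV10}.
The idea of Taylor-expanding a band-limited function is from \cite{KNW10,DKN10}.

\paragraph{Choosing the scale.}
Let $f(x)=\sign(v\cdot x-\theta)$ with $|v_1|\ge\dots\ge|v_n|$. If at most $m$
weights are nonzero, take $P=f$ and $Q=0$. Otherwise, rescale $(v,\theta)$ so that
$\sum_{i>m}v_i^2=m$. Write
\[
z=(x_1,\dots,x_m),\qquad \theta_z=\theta-\sum_{i\le m}v_iz_i,\qquad
W=\sum_{i>m}v_ix_i,
\]
so that $v\cdot x-\theta=W-\theta_z$. If $|v_m|\ge1$, condition on $W$ and apply
(a). If $|v_m|<1$, condition on $z$ and apply (b). In both cases, $W-\theta_z$ lies
in any interval of length $1$ with probability $O(1/\sqrt m)$.

Let $F(u)=(\sin u/u)^2$, with $F(0)=1$. Since $0\le F(u)\le\min(1,u^{-2})$,
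summing over unit intervals gives
\begin{equation}\label{eq:fejer}
\E_U[F(W-\theta_z)]=O(1/\sqrt m).
\end{equation}

\paragraph{Choosing the error bound.}
We have $F(u)=\E\cos(u\xi)$, where $\xi$ is a sum of two independent uniform
variables on $[-1,1]$. So $|F^{(j)}|\le2^j$ for all $j$. Put $r=11m$ and
$\rho(t)=(2t)^{2r}/(2r)!$. Let $q_z$ be $\rho$ plus the Taylor polynomial of
$F(t-\theta_z)$ of degree $2r-1$ about $t=0$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
F(t-\theta_z)\le q_z(t)\le F(t-\theta_z)+2\rho(t)\qquad\text{for all }t\in\R.
\end{equation}
In particular $q_z(\theta_z)\ge1$. Lemma~\ref{lem:envelope} gives $p_z$ of degree
at most $2r$ with $|\sign(t-\theta_z)-p_z(t)|\le2q_z(t)$. Define $P(x)=p_z(W)$ and
$Q(x)=q_z(W)$. Then $|f-P|\le2Q$.

\paragraph{Degree and mean.}
The indicator of each value of $z$ is a polynomial of degree $m$ that equals its
own square on the cube. So $P$ and $Q$ have degree at most $m+2r=23m$. Each $q_z$
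is nonnegative on $\R$, and hence is a sum of two squares of polynomials of degree
at most $r$. Thus $Q$ is a sum of squares of polynomials of degree at most
$m+r=12m$.

Finally, expanding $W^{2r}$ and comparing term by term with a Gaussian sum gives
$\E_U[W^{2r}]\le m^r(2r-1)!!$. Hence
\[
\E_U[\rho(W)]\le\frac{(2m)^r}{r!}\le\Bigl(\frac{2em}{r}\Bigr)^r\le2^{-r}.
\]
With \eqref{eq:fejer} and \eqref{eq:taylor}, this gives
$\E_U[Q]=O(1/\sqrt m)$.\qed

\begin{rem}
Since $P-2Q\le f\le P+2Q$, the proposition also shows that
$O(1/\epsilon^2)$-wise independence $\epsilon$-fools every halfspace on
$\{\pm1\}^n$. The bound in \cite{DGJSV10} has an extra factor of
$\log^2(1/\epsilon)$.
\end{rem}

\end{document}
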